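\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\ii}{{\rm i}}

\begin{document}

\title{Quadratic Randomness in Chance Constrained Programs: The Optimal Rate of Gaussian Mixture Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Zhu and Hu showed that a quadratic function of a vector with a $K$-component Gaussian mixture distribution (GMD) is asymptotically a univariate GMD, provided that its rank diverges and a family of spectral ratios vanishes. This paper replaces that limit theorem by a dimension-free bound that holds for every quadratic function. With $N$ normal laws per input component, the total variation error is at most $2(1+r/N+\sqrt{s/N})^{-\gamma N}$, where $r\ge s\ge 1/2$ are two effective ranks and $\gamma>0$ is absolute. A lower bound shows that this rate is optimal in the worst case for all $N$, $r$ and $s$, up to the value of $\gamma$ and a factor $1/K$. In particular, $O(K\ln^2(1/\epsilon))$ components always give accuracy $\epsilon$, and this order cannot be reduced as $\epsilon\to0$. The exact condition under which a bounded number of components suffices is also determined.
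\end{abstract}

\noindent\textit{Keywords:} Chance constrained program, Gaussian mixture distribution, Quadratic form, Gauss quadrature, Optimal approximation rate

\section{Introduction}
A chance constrained program asks for the best decision that satisfies a random inequality with prescribed probability. Solving one requires a workable description of the law of the random quantity. If this quantity is linear in a vector with a Gaussian mixture distribution (GMD), its law is a univariate GMD, and Hu et al. (2022) base global optimization methods on that fact. Quadratic quantities, such as the delta-gamma loss of an option portfolio, have no such exact description.

We consider
\[
c(\bm\xi,\bm x)=\tfrac12\bm\xi^\top A(\bm x)\bm\xi+\bm a(\bm x)^\top\bm\xi+a(\bm x),
\qquad \bm\xi\sim\sum_{i=1}^K\pi_i\,\mathcal N(\bm\mu_i,\Sigma_i)\ \text{ on }\mathbb R^m,
\]
with $A(\bm x)$ symmetric, and the program
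\[
{\rm QCCP}(\alpha)\qquad \min_{\bm x\in\mathscr X}\ \rho(\bm x)\quad{\rm s.t.}\quad \Pr\{c(\bm\xi,\bm x)\le0\}\ge1-\alpha .
\]

Extending the Gaussian result of Zhu et al. (2020), Pang et al. (2023, Theorem 1) approximate the law of $c(\bm\xi,\bm x)$ by using one normal law for each component of $\bm\xi$. They prove that the difference of the normalized characteristic functions vanishes as $m\to\infty$, if the ranks diverge and infinitely many spectral ratios tend to zero uniformly. For one Gaussian component, normal approximation is well understood. Nourdin and Peccati (2009) give a total variation bound, and Nourdin and Peccati (2015) find its exact order on a fixed Wiener chaos. For a chi-square variable with $h$ degrees of freedom the error is of order $h^{-1/2}$. Thus it cannot be made small compared with $\alpha$ once the problem is fixed.

More accurate approximations are known in other families; see the survey of Ahmed et al. (2026). Zhang (2005) bounds the error of a three-cumulant chi-square approximation. Edgeworth expansions reach higher orders, but they are signed measures. Closest to our approach, Lindsay et al. (2000) match moments by finite mixtures and apply gamma mixtures to positive sums of central chi-square variables. Ma et al. (2024) determine how many components are needed when the target is itself a Gaussian location mixture and the approximating components have the same variance as its kernel. Those results do not cover quadratic forms, whose densities may be unbounded or may vanish on a half-line. We know of no earlier dimension-free optimal rate for this class.

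This paper determines how the error depends on the number of normal laws. There are three contributions.

$\centerdot$ The approximation of Pang et al. (2023) is asymptotically exact if and only if an effective rank $r$ diverges. Otherwise no GMD with boundedly many components is asymptotically exact (Theorem \ref{iff}).

$\centerdot$ The main result removes all rank and spectral assumptions. With $N$ normal laws per component, the error is at most $2(1+r/N+\sqrt{s/N})^{-\gamma N}$ (Theorem \ref{upper}). For large $r$, an explicit mixture improves the rate $r^{-1/2}$ to $r^{-N/3}$ for every fixed $N\ge2$.

$\centerdot$ The exponent is optimal up to an absolute factor for all $N,r,s$. The lower bound holds in Kolmogorov distance and allows arbitrary weights, means and variances (Theorem \ref{lower}).

Section 2 contains these results, Section 3 applies them to QCCP, and Section 4 concludes. Auxiliary lemmas are proved in the appendices.

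\section{Approximation Properties of Quadratic Randomness under GMD}
Throughout, $C$ and $\gamma$ denote positive absolute constants that may change from line to line, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. We write $\Phi$ for their distribution function and $\phi_v$ for the density of $\mathcal N(0,v)$. The distance $\TV$ is the supremum of the differences of probabilities over Borel sets, and the Kolmogorov distance is the supremum over half-lines. Singular covariance matrices are allowed. The weights of a GMD are always non-negative and sum to one.

\subsection{Asymptotic Distribution of Quadratic Randomness}
Fix $\bm x$ and drop it from the notation. Let $P$ be the law of $c(\bm\xi,\bm x)$. Under the $i$th component, diagonalizing $\Sigma_i^{1/2}A\Sigma_i^{1/2}$ represents $c(\bm\xi,\bm x)$ as
\begin{equation}\label{form}
Q=\mu+\sum_j\left(\tfrac12\lambda_j(Z_j^2-1)+\beta_jZ_j\right),\qquad
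\sigma^2={\rm Var}(Q)=\sum_j\left(\tfrac12\lambda_j^2+\beta_j^2\right).
\end{equation}
Here the $\lambda_j$ are the eigenvalues, and the $\beta_j$ are the coordinates of $\Sigma_i^{1/2}(A\bm\mu_i+\bm a)$ in the eigenbasis. We call such a variable a \emph{form}, and define
\[
\ell=\max_j|\lambda_j|,\qquad r(Q)=\frac{\sigma^2}{\ell^2},\qquad s(Q)=\frac{\sum_j\lambda_j^2}{2\ell^2}.
\]
Then $1/2\le s(Q)\le r(Q)$. If $\ell=0$, the form is normal; we put $r=s=\infty$ and read all error bounds as zero. The quantities belonging to the $i$th component are written $Q_i,\mu_i,\sigma_i,r_i,s_i$.

The cumulant generating function of $Q-\mu$ is
\begin{equation}\label{cgf}
\Lambda(z)=\frac12\sum_j\left(-\ln(1-\lambda_jz)-\lambda_jz+\frac{\beta_j^2z^2}{1-\lambda_jz}\right).
\end{equation}
For $|z|<1/\ell$ it equals $\sum_{k\ge2}c_kz^k$, where $c_2=\sigma^2/2$ and $|c_k|\le\sigma^2\ell^{k-2}/2$. Taking $z=\pm1/(2\ell)$ gives
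\begin{equation}\label{tail}
E\,e^{|Q-\mu|/(2\ell)}\le2e^{r(Q)/4}.
\end{equation}

We first find the exact range of validity of the $K$-component approximation. The sufficiency part is a direct application of the bound of Nourdin and Peccati (2009).

\begin{theorem}\label{iff}
One always has $\TV\left(P,\sum_i\pi_i\mathcal N(\mu_i,\sigma_i^2)\right)\le3\sum_i\pi_ir_i^{-1/2}$. For a sequence of instances with $K$ fixed and all $\pi_i\ge\underline\pi>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\min_ir_i\to\infty$;
\item[(b)] $\TV\left(P,\sum_i\pi_i\mathcal N(\mu_i,\sigma_i^2)\right)\to0$;
\item[(c)] there are GMDs with boundedly many components whose Kolmogorov distance from $P$ tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
For a form with $\mu=0$ and $\sigma=1$, the Nourdin--Peccati bound states that $\TV(Q,Z)\le2E|1-\Gamma|$, where $\Gamma=\sum_j(\lambda_jZ_j+\beta_j)(\frac12\lambda_jZ_j+\beta_j)$. We have $E\Gamma=1$ and ${\rm Var}(\Gamma)=\sum_j(\frac12\lambda_j^4+\frac94\lambda_j^2\beta_j^2)\le\frac94\ell^2$. Averaging over the components proves the inequality. So (a) implies (b), which implies (c).

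Suppose that (c) holds and that, say, $r_1$ is bounded along a subsequence. After affine changes of variable, $Q_1$ has mean $0$, variance $1$ and $\lambda_1=\ell$. Along a further subsequence, tightness gives convergence of $Q_1$ in law to $Q_\infty=\frac12\lambda(Z^2-1)+\beta Z+Y$, with $\lambda>0$ and $Y$ independent of $Z$. We may also assume that the GMDs converge vaguely to a measure $G_\infty$, which is a finite non-negative combination of possibly degenerate normal laws. By (c), $\underline\pi\Pr\{Q_\infty\in I\}\le G_\infty(I)$ for all bounded intervals $I$ whose endpoints are not atoms, and hence for all Borel sets. So $Q_\infty$ has all exponential moments. This contradicts $Ee^{2Q_\infty/\lambda}=\infty$.
\end{proof}

The ratio of order $k=4$ in condition (4) of Pang et al. (2023) is at least $4^{-1/4}r_i^{-1/2}$, so their hypothesis implies (a). The converse fails, as the rank-one example $Z_1^2+mZ_2$ shows. By Theorem \ref{iff}, any result beyond (a) must let the number of components grow.

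\subsection{Error Reduction by Additional Components}
Define
\[
\Psi(N,r,s)=N\ln\left(1+\frac rN+\sqrt{\frac sN}\right).
\]
Up to absolute factors, $\Psi$ equals $N\ln(1+r/N)$ for $N\le r$ and $r+\sqrt{sN}$ for $N\ge r$. The main result is the following.

\begin{theorem}\label{upper}
There is an absolute constant $\gamma>0$ with the following property. For every $m$, every GMD of $\bm\xi$, every $A,\bm a,a$ and all integers $N_1,\dots,N_K\ge1$, there are univariate GMDs $G_i$ with at most $N_i$ components such that
\[
\TV\Big(P,\sum_{i=1}^K\pi_iG_i\Big)\le2\sum_{i=1}^K\pi_i\,e^{-\gamma\Psi(N_i,r_i,s_i)} .
\]
\end{theorem}

The proof combines two constructions. The first removes most of the variance from the cumulant sequence and applies Gauss quadrature to what remains. This device goes back to Lindsay (1989). The difficulty is that the remaining sequence need not belong to any probability law. The next lemma shows that it behaves like one up to the order we need.

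\begin{lemma}\label{quad}
Let $H(z)=z^2/2+\sum_{k\ge3}h_kz^k$ have real coefficients with $|h_k|\le(10^4\sqrt N)^{2-k}$. Then there is a random variable $Y$ taking $N$ values, all in $[-3\sqrt N,3\sqrt N]$, such that $Ee^{zY}=e^{H(z)}+O(z^{2N})$ as $z\to0$. Its values and their probabilities depend continuously on $h_3,\dots,h_{2N-1}$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We also use the case of degree two of Kosov (2018, Corollary 5.2 in the arXiv version): every form with $\sigma=1$ satisfies
\begin{equation}\label{kosov}
\TV(Q,Q+y)\le C|y|^{1/2},\qquad y\in\mathbb R .
\end{equation}

\begin{proposition}\label{high}
There is an absolute constant $C_0\ge64\cdot10^8$ such that the following holds. Let $r(Q)\ge r\ge C_0N$ and $\tau=(10^8N/r)^{1/6}$. Then there is an $N$-component GMD $G$ with common variance $(1-\tau^2)\sigma^2\ge\frac34\sigma^2$ that has the same first $2N-1$ moments as $Q$ and satisfies
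\[
\TV(Q,G)\le(C_0N/r)^{N/3}.
\]
For fixed $N$ and $r$, its parameters depend continuously on the cumulants of $Q$.
\end{proposition}
\begin{proof}
Assume $\mu=0$ and $\sigma=1$, so that $\ell^2\le1/r$. Note that $\tau\le1/2$. Put $H(z)=z^2/2+\sum_{k\ge3}c_k(z/\tau)^k$. Since $k\le3(k-2)$ for $k\ge3$,
\[
|c_k|\tau^{-k}\le(r^{-1/2}\tau^{-3})^{k-2}=(10^4\sqrt N)^{2-k}.
\]
Take $Y$ from Lemma \ref{quad}, independent of $Z$, and let $G$ be the law of $X=\tau Y+\sqrt{1-\tau^2}Z$. Put $B(z)=e^{H(z)}-Ee^{zY}$ and $t_0=\sqrt N/\tau<\sqrt r$. For $|t|\le t_0$,
\[
\Delta(t):=Ee^{\ii tQ}-Ee^{\ii tX}=e^{-(1-\tau^2)t^2/2}B(\ii\tau t).
\]
The function $B$ vanishes to order $2N$ at zero, so the moments agree as stated.

On the circle $|z|=\sqrt N$ we have $|H|\le N$ and $|H'|\le2\sqrt N$. Hence $|B|\le2e^{3N}$ and $|B'|\le5\sqrt Ne^{3N}$ there. For $|t|\le t_0$, the Schwarz lemma gives
\[
|B(\ii\tau t)|\le2e^{3N}\tau^{2N}\big(|t|/\sqrt N\big)^{2N},\qquad
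\tau|B'(\ii\tau t)|\le5\sqrt Ne^{3N}\tau^{2N}\big(|t|/\sqrt N\big)^{2N-1}.
\]
Both powers of $|t|/\sqrt N$ are at most $4^Ne^{t^2/4}$. Therefore
\begin{equation}\label{lowf}
|\Delta(t)|+|\Delta'(t)|\le(C\tau^2)^N(1+|t|)e^{-t^2/8},\qquad|t|\le t_0 .
\end{equation}
For every real $t$, (\ref{cgf}) and the inequality $\ln(1+y)\ge y/(1+y)$ give
\[
-{\rm Re}\,\Lambda(\ii t)=\sum_j\left(\frac14\ln(1+\lambda_j^2t^2)+\frac{\beta_j^2t^2}{2(1+\lambda_j^2t^2)}\right)\ge\frac{t^2}{2(1+t^2/r)} .
\]
Also $|\Lambda''(\ii t)|\le1$, so $|\Lambda'(\ii t)|\le|t|$. Using $|\tau Y|\le t_0$ for the characteristic function of $X$, we obtain
\begin{equation}\label{highf}
|\Delta(t)|+|\Delta'(t)|\le C(1+|t|)e^{-t_0^2/4},\qquad|t|\ge t_0 .
\end{equation}

Let $\eta=e^{-t_0^2/8}$, and add an independent $\mathcal N(0,\eta^2)$ variable to both $Q$ and $X$. By (\ref{kosov}), which also applies to the normal components of $X$, this moves each law by at most $C\sqrt\eta$. The difference $u$ of the two smoothed densities has Fourier transform $\hat u(t)=\Delta(t)e^{-\eta^2t^2/2}$, and $|\hat u|+|\hat u'|\le2(|\Delta|+|\Delta'|)e^{-\eta^2t^2/4}$. The Cauchy--Schwarz inequality and Plancherel's identity give $\|u\|_1\le\|\hat u\|_2+\|\hat u'\|_2$. Thus (\ref{lowf}) and (\ref{highf}) yield
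\[
\TV(Q,X)\le(C\tau^2)^N+Ce^{-t_0^2/4}\eta^{-3/2}+C\sqrt\eta
\le(C\tau^2)^N+Ce^{-N/(16\tau^2)} .
\]
Since $e^{-1/y}\le y$ for $y>0$, this is at most $(C\tau^2)^N$, which is the assertion for $C_0$ large.
\end{proof}

The second construction treats forms of any effective rank. We reveal the Gaussian vector gradually, as in stochastic localization (Eldan 2013), at a speed that depends on the eigenvalue. We stop when Proposition \ref{high} applies to the conditional law. The components then cluster on geometric scales, as the poles do in the rational approximation of Newman (1964).

\begin{proposition}\label{low}
For every form $Q$ with $s(Q)=s$ and every integer $D\ge1$, there is a GMD $G$ with at most $CD(1+D/s)$ components such that $\TV(Q,G)\le Ce^{-D}$.
\end{proposition}
\begin{proof}
Assume $\ell=1$ and put $R=3eC_0D$. Proposition \ref{high} with $N=3D$ and $r=R$ approximates within $e^{-D}$ every form with $r(\cdot)\ge R$. So we may assume $r(Q)<R$.

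\emph{Step 1: the conditional forms.} Write $Z_j=W_j(1)$ with independent Brownian motions $W_j$. For $k\ge0$ put
\[
\theta_k=2^{-k},\qquad t_{jk}=\min\{1,\theta_k/|\lambda_j|\},\qquad Y_{jk}=W_j(1-t_{jk}),\qquad S_k=\{j:|\lambda_j|>\theta_k\},
\]
with $t_{jk}=1$ if $\lambda_j=0$. Let $\mathcal F_k$ be generated by the paths $W_j$ up to the times $1-t_{jk}$. These $\sigma$-fields increase, and $\mathcal F_0$ is trivial. Given $\mathcal F_k$, the variable $Q$ is a form with eigenvalues $\lambda_jt_{jk}$, whose largest modulus is $\theta_k$. Its conditional mean and variance are
\[
M_k=x_k+\sum_{j\in S_k}\frac{(\lambda_jY_{jk}+\beta_j)^2}{2\lambda_j},\qquad
V_k=\sum_j\left(\tfrac12\lambda_j^2t_{jk}^2+t_{jk}(\lambda_jY_{jk}+\beta_j)^2\right),
\]
where $x_k$ is deterministic. As $t_{jk}=\theta_k/|\lambda_j|$ on $S_k$,
\begin{equation}\label{center}
|M_k-x_k|\le V_k/(2\theta_k).
\end{equation}
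Define the stopping time $T=\min\{k:V_k\ge R\theta_k^2\}\ge1$.

\emph{Step 2: the number of scales.} Let $\psi(y)=y$ on $[0,1]$ and $\psi(y)=1+\ln y$ for $y\ge1$. A normal variable $Y$ with variance $v$ and any mean satisfies $Ee^{-bY^2/2}\le(1+bv)^{-1/2}$ for $b\ge0$. For $j\in S_k$ apply this to $Y_{jk}+\beta_j/\lambda_j$, with $b=|\lambda_j|/\theta_k$ and $v=1-1/b$. The other terms of $V_k$ are deterministic. We get
\[
Ee^{-V_k/(2\theta_k^2)}\le\exp\Big(-\frac14\sum_j\psi(\lambda_j^2/\theta_k^2)\Big)
\le\exp\Big(-\frac14\psi(\theta_k^{-2})\sum_j\lambda_j^2\Big)\le\theta_k^{s},
\]
where the second step uses the concavity of $\psi$ and $\lambda_j^2\le1$. With $J=\lceil R/s\rceil\le3R$, Markov's inequality gives $\Pr\{T>J\}\le e^{R/2}2^{-Js}\le e^{-D}$.

\emph{Step 3: localization.} Let $1\le k\le J$ and $q_k=\Pr\{T=k\}>0$, and put $v_k=R\theta_k^2/2$. On $\{T=k\}$, Proposition \ref{high} approximates the law of $Q$ given $\mathcal F_k$ within $e^{-D}$ by a GMD with common variance at least $v_k$. This GMD depends measurably on the outcome. Averaging gives a probability measure $\nu_k$ such that the law of $Q$ given $T=k$ is within $e^{-D}$ of $\nu_k*\phi_{v_k}$.

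The event $\{T\ge k\}$ belongs to $\mathcal F_{k-1}$, and on it $V_{k-1}<R\theta_{k-1}^2$. On this event (\ref{center}) gives $|M_{k-1}-x_{k-1}|\le R\theta_k$, and (\ref{tail}) gives
$\Pr\{|Q-M_{k-1}|>2R\theta_k\mid\mathcal F_{k-1}\}\le2e^{-R/4}$. Hence, with $I_k=[x_{k-1}-3R\theta_k,\,x_{k-1}+3R\theta_k]$,
\[
\Pr\{T=k,\ Q\notin I_k\}\le2e^{-R/4}.
\]
A point outside $I_k$ stays outside with probability at least $1/2$ when centered normal noise is added. So $q_k\nu_k(I_k^c)\le4e^{-R/4}+2q_ke^{-D}$. For each $k$, move the mass of $\nu_k$ outside $I_k$ to the center of $I_k$. The total cost is at most $4Je^{-R/4}+2e^{-D}\le Ce^{-D}$.

\emph{Step 4: compression.} This step is standard; compare Ma et al. (2024). Let $n=\lceil200R\rceil$. Gauss quadrature gives a probability measure $\nu_k'$ on $I_k$ with at most $n$ atoms and the same first $2n-1$ moments as $\nu_k$. The half-length of $I_k$ is $\sqrt{18Rv_k}$. Use the Hermite expansion $\phi_1(x-y)=\sum_jy^j{\rm He}_j(x)\phi_1(x)/j!$ and the bound $\|{\rm He}_j\phi_1\|_1\le\sqrt{j!}$. They give
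\[
\TV(\nu_k*\phi_{v_k},\nu_k'*\phi_{v_k})\le\sum_{j\ge2n}\frac{(18R)^{j/2}}{\sqrt{j!}}\le\sum_{j\ge2n}e^{-j}\le e^{-D}.
\]
Let $G$ be $\sum_kq_k\,\nu_k'*\phi_{v_k}$ plus one arbitrary normal component of weight $\Pr\{T>J\}$. It has at most $Jn+1\le CD(1+D/s)$ components, and the errors above sum to at most $Ce^{-D}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By convexity of $\TV$ it suffices to treat one form, with parameters $N,r,s$. If $r\ge C_0^2N$, Proposition \ref{high} gives error at most $(N/r)^{N/6}$, while $\Psi\le2N\ln(r/N)$.

Now let $r<C_0^2N$. Proposition \ref{high} with $\lfloor r/C_0^2\rfloor$ components gives error at most $Ce^{-\gamma r}$. Since $s<C_0^2N$, Proposition \ref{low} with $D=\lfloor\gamma\sqrt{sN}\rfloor$ uses at most $N$ components if $\gamma$ is small, and it gives error at most $Ce^{-\gamma\sqrt{sN}}$. Either bound is trivial if the integer part is zero. As $\Psi\le r+\sqrt{sN}$, the better of the two is at most $Ce^{-\gamma\Psi/2}$. Finally $\TV\le1$, so the factor $C$ can be replaced by $2$ after decreasing $\gamma$.
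\end{proof}

Because $s_i\ge1/2$, we always have $\Psi\ge\sqrt N/3$. This gives a statement with no parameters.

\begin{corollary}\label{cor}
For $0<\epsilon\le1/2$, every quadratic function of a $K$-component Gaussian mixture vector is within total variation distance $\epsilon$ of a GMD with at most $CK\ln^2(1/\epsilon)$ components.
\end{corollary}

\subsection{Optimality of the Error Bound}
We now show that no choice of weights, means and variances does substantially better.

\begin{theorem}\label{lower}
There is an absolute constant $C$ such that the following holds. For all $K,N\ge1$ and $1/2\le s\le r<\infty$, there is an instance with $\pi_i=1/K$, $r_i\ge r$ and $s_i\ge s$ for which every GMD with at most $KN$ components is at Kolmogorov distance at least
\[
K^{-1}e^{-C\Psi(N,r,s)}
\]
from $P$.
\end{theorem}

The proof rests on two lemmas. Both come from counting sign changes along the heat flow, a method used for Gaussian mixtures by Kalai et al. (2010).

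\begin{lemma}\label{mom}
Let $w$ be a linear combination of $n$ normal densities, $m_j=\int_{-1}^1x^jw(x)dx$ and $d=2n+1$. Then $|m_d|\le3^d\max_{0\le j<d}|m_j|$.
\end{lemma}

\begin{lemma}\label{poly}
Let $\Pi$ be a real polynomial of degree at most $q$, where $q\ge1$. Let $n\ge0$ and $M=4q+2n$. Let $G_0$ be a constant plus a linear combination of $n$ normal distribution functions with variances in $(0,1/(\pi M))$. Then
\[
|\Pi(2)-\Pi(1)|\le e^{11M}\sup_{[1,2]}|\Pi-G_0| .
\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{mom} and \ref{poly}]
See Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal E_N(Q)$ be the infimum of the Kolmogorov distances from $Q$ to GMDs with at most $N$ components. The forms below have continuous distribution functions. So, after adding small Gaussian noise, it is enough to consider components with positive variances. We first find a form with $r(Q)\ge r$, $s(Q)\ge s$ and $\mathcal E_N(Q)\ge e^{-C\Psi}$. Constant factors can be absorbed because $\Psi\ge\ln2$.

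\emph{Step 1: the case $N\le r$.} Put $d=4N+1\le5r$ and $W=100r$. For $\vartheta\in\{0,\pi\}$, let $Q_\vartheta$ be the form with $\mu=0$ and all $\beta_j=0$ whose eigenvalues are $\lceil2r\rceil$ ones together with
\[
\tfrac14\big(3+\cos((2\pi j+\vartheta)/d)\big),\qquad j=1,\dots,d.
\]
Then $\ell=1$ and $r\le s(Q_\vartheta)=r(Q_\vartheta)\le4r$. Summing a trigonometric polynomial over these $d$ angles keeps only the frequencies divisible by $d$. So the power sums of the two spectra agree below order $d$ and differ by $4d\,8^{-d}$ at order $d$. By (\ref{cgf}), the moments of $Q_0$ and $Q_\pi$ agree below order $d$ and differ by $2\,d!\,8^{-d}$ at order $d$.

Suppose that each $Q_\vartheta/W$ is within Kolmogorov distance $\epsilon$ of an $N$-component GMD. Let $w$ be the difference of the two mixture densities. For $x\ge1$ and $j\le d$ we have $x^j\le e^{W(x-1)/2}$. So (\ref{tail}) gives $E[|Q_\vartheta/W|^j;|Q_\vartheta|>W]\le2e^{-49r}$. Integration by parts on $[-1,1]$ then shows, in the notation of Lemma \ref{mom}, that
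\[
\big|m_j-E(Q_0/W)^j+E(Q_\pi/W)^j\big|\le\delta:=8\epsilon+4e^{-49r},\qquad0\le j\le d .
\]
Lemma \ref{mom} with $n=2N$ yields $2\,d!\,(8W)^{-d}\le(3^d+1)\delta$. Hence
\[
\delta\ge\Big(\frac d{6600r}\Big)^d\ge1320^{-5r}\ge8e^{-49r}.
\]
It follows that $\epsilon\ge\delta/16\ge\frac1{16}(N/(1650r))^{5N}\ge e^{-C\Psi}$. So one of the two forms has the required property.

\emph{Step 2: the case $N>r$.} Put $k=\lceil s\rceil$, $\bar r=\lceil r\rceil$, $b=k^2/\bar r\le k$ and $L=\bar r+\sqrt{Nk}$. Let $2bQ$ be non-central chi-square with $2k$ degrees of freedom and non-centrality $2\bar r$. Then $s(Q)=k$ and $r(Q)=k+2\bar r$. On $(0,\infty)$, the density of $Q$ is
\[
f(x)=e^{-\bar r-bx}b^kx^{k-1}\sum_{j\ge0}\frac{(k^2x)^j}{j!\,(k+j-1)!}.
\]
Thus the distribution function $F$ agrees on $[0,\infty)$ with an entire function. On the unit disc this function has modulus at most $e^{2k-\bar r}b^k/k!\le e^{2k}$. On $[0,1]$ we have $f(x)\ge e^{-2\bar r}(k/\bar r)^kkx^{k-1}\ge e^{-3\bar r}kx^{k-1}$. Let $\Pi$ be the Taylor polynomial of degree $2k$ of the entire function at zero. For $0<\theta\le1/4$, Cauchy's estimates and the bound on $f$ give
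\begin{equation}\label{taylor}
\sup_{[\theta,2\theta]}|F-\Pi|\le e^{4k}\theta^{2k},\qquad F(2\theta)-F(\theta)\ge e^{-3\bar r}\theta^k .
\end{equation}

Put $D=3000L$, and suppose that an $N$-component GMD is within Kolmogorov distance $e^{-D}$ of $Q$. Let $J=\lceil60L/k\rceil$. The intervals $[\theta/2,4\theta)$ with $\theta=8^{-j}$, $J<j\le2J$, are disjoint. Choose one that contains at most $N/J\le L$ of the component means. Since $60L\le Jk\le61L$, its parameter satisfies
\begin{equation}\label{scale}
e^{-254L}\le\theta^k\le e^{-124L}.
\end{equation}

Call a component $\mathcal N(y,v)$ wide if $y\le\sqrt{Dv}$, and narrow otherwise. A wide component gives mass at least $\Phi(-\sqrt D)\ge e^{-3D/4}$ to $(-\infty,0]$. As $F(0)=0$, the wide components have total weight at most $e^{-D/4}$. A narrow component with $y\notin[\theta/2,4\theta)$ gives mass at most $\Phi(-\sqrt D/2)\le e^{-D/8}$ to $[\theta,2\theta]$. There remain $n\le L$ components, and their variances are below $16\theta^2/D$. Their weighted distribution functions, plus a suitable constant, sum to a function $G_0$ with
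\[
\sup_{[\theta,2\theta]}|\Pi-G_0|\le\delta:=e^{4k}\theta^{2k}+3e^{-D/8}.
\]
Rescale by $\theta$ and apply Lemma \ref{poly} with $q=2k$. This is allowed because $M\le10L$ and so $16/D<1/(\pi M)$. Together with (\ref{taylor}) it gives $e^{-3\bar r}\theta^k\le(e^{11M}+2)\delta\le e^{111L}\delta$. By (\ref{scale}),
\[
1\le e^{114L}\left(e^{4L}\theta^k+3e^{-375L}\theta^{-k}\right)\le e^{-6L}+3e^{-7L}<1,
\]
a contradiction. Hence $\mathcal E_N(Q)\ge e^{-3000L}$. Since $N>r$, we have $L\le2(r+\sqrt{sN})\le4\Psi$.

\emph{Step 3: general $K$.} Let $Q$ be the form found above. Let $P_B$ be the equal-weight mixture of the laws of $Q+iB$, $i=1,\dots,K$. It arises from an instance in which $\bm\xi$ has one extra coordinate, equal to $iB$ under the $i$th component. Put $\epsilon=\mathcal E_N(Q)/(5K)$. Suppose that, for every $B$, some GMD with at most $KN$ components is within Kolmogorov distance $\epsilon$ of $P_B$.

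Let $B\to\infty$ along a subsequence on which all weights converge and every component, shifted by $-iB$, converges vaguely for every $i$. A non-zero limit requires a bounded variance and a bounded shifted mean, so each component has one for at most one $i$. For some $i$, the limit $G_\infty$ of the shifted mixture therefore has at most $N$ components. It satisfies $|\Pr\{Q\in I\}-KG_\infty(I)|\le2K\epsilon$ for all intervals $I$, including $\mathbb R$. Normalizing $G_\infty$ gives $\mathcal E_N(Q)\le4K\epsilon$, which is false. So some $P_B$ has the required property.
\end{proof}

For $K=1$, Theorems \ref{upper} and \ref{lower} exhibit three regimes. Once the worst-case error is below $1/2$, its negative logarithm has order
\[
N\ln(1+r/N)\ \text{ if }N\le r,\qquad r\ \text{ if }r\le N\le r^2/s,\qquad\sqrt{sN}\ \text{ if }N\ge r^2/s .
\]
A large linear term increases $r$ and so speeds up the initial decay. The eventual rate depends only on the quadratic part. Taking $r=s=1/2$ shows that the order in Corollary \ref{cor} is optimal as $\epsilon\to0$.

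\section{Reformulation of QCCP under GMD}
Suppose that $\sigma_i(\bm x)>0$ and $r_i(\bm x)\ge r\ge C_0N$ for all $i$ and all $\bm x\in\mathscr X$. To check this, one may use $r_i\ge\|A\|_F^2/(2q^2\|A\|_2^2)$, which holds when $\Sigma_i$ has condition number at most $q$. With $\bm g_i=A\bm\mu_i+\bm a$, the cumulant of $Q_i$ of order $k\ge2$ is
\[
\frac{(k-1)!}2{\rm tr}\big((A\Sigma_i)^k\big)+\frac{k!}2\bm g_i^\top\Sigma_i(A\Sigma_i)^{k-2}\bm g_i .
\]
These cumulants determine an $N\times N$ tridiagonal matrix (Appendix A). Its eigenvalues and eigenvectors give the means $y_{ij}(\bm x)$ and weights $w_{ij}(\bm x)$ of Proposition \ref{high}. With $\epsilon_N=(C_0N/r)^{N/3}$, consider
\[
{\rm QCCP}_N\qquad\min_{\bm x\in\mathscr X}\ \rho(\bm x)\quad{\rm s.t.}\quad
\sum_{i=1}^K\sum_{j=1}^N\pi_iw_{ij}(\bm x)\,\Phi\left(-\frac{y_{ij}(\bm x)}{\sqrt{1-\tau^2}\,\sigma_i(\bm x)}\right)\ge1-\alpha+\epsilon_N .
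\]

\begin{proposition}
If $2\epsilon_N<\alpha$, the feasible set of ${\rm QCCP}_N$ contains that of ${\rm QCCP}(\alpha-2\epsilon_N)$ and is contained in that of ${\rm QCCP}(\alpha)$.
\end{proposition}
\begin{proof}
By Proposition \ref{high}, the double sum differs from $\Pr\{c(\bm\xi,\bm x)\le0\}$ by at most $\epsilon_N$ for every $\bm x\in\mathscr X$.
\end{proof}

For fixed $N$ the safety margin is thus $O(r^{-N/3})$, compared with $O(r^{-1/2})$ for the $K$-component approximation.

\section{Conclusion}
Every quadratic function of a Gaussian mixture vector is close to a univariate GMD whose size does not depend on the dimension. We have found the worst-case trade-off between size and error up to an absolute factor in the exponent.

Several questions remain. Our constants are large, and we have not tried to optimize them. The best exponent of $r$ for fixed $N\ge2$ is determined only up to a constant factor. The weights in ${\rm QCCP}_N$ depend on the decision, so the branch-and-bound method of Hu et al. (2022) does not apply without changes, and we make no claim about the complexity of solving this program.

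\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma \ref{quad}}
We apply the method of majorants to the classical Toda equation for Hankel determinants. Put $M=e^H$, $\Delta_0=1$ and $\Delta_n(z)=\det(M^{(j+k)}(z))_{0\le j,k<n}$. Sylvester's determinant identity gives $\Delta_n\Delta_n''-(\Delta_n')^2=\Delta_{n+1}\Delta_{n-1}$. If $\Delta_1(0),\dots,\Delta_n(0)>0$, we can define near zero
\[
a_n=(\ln\Delta_n)''=\Delta_{n+1}\Delta_{n-1}/\Delta_n^2 .
\]
With $a_0=0$, we have $a_1=H''$ and $(\ln a_k)''=a_{k+1}-2a_k+a_{k-1}$ for $1\le k<n$. Write $a_n=n(1+u_n)$. Summing twice gives
\begin{equation}\label{toda}
u_n=u_1+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big(\ln(1+u_k)\big)'' .
\end{equation}

Write $f\ll g$ if each Taylor coefficient of $f$ at zero is bounded in modulus by that of $g$. Let
\[
T=12\sqrt N,\qquad U(z)=\frac1{14}\sum_{j\ge0}\frac{(z/T)^j}{(j+1)^2},\qquad U_y(z)=U(y+z)\quad(0\le y\le T/2).
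\]
This is a majorant of the type used by Lax (1953). We have $U(T)<1/8$, and the coefficients of $U_y$ increase with $y$. Since
\[
\sum_{i=0}^j\frac1{(i+1)^2(j-i+1)^2}=\frac1{(j+2)^2}\sum_{i=0}^j\Big(\frac1{i+1}+\frac1{j-i+1}\Big)^2\le\frac7{(j+1)^2},
\]
we get $U^2\ll U/2$ and hence $U_y^2\ll U_y/2$. Therefore $u\ll U_y$ implies $\ln(1+u)\ll2U_y$. Moreover $u_1=\sum_{j\ge1}(j+1)(j+2)h_{j+2}z^j\ll U/2$, because $28(j+1)^3(j+2)\le672^j\le(10^4/12)^j$ for $j\ge1$.

We prove by induction that $u_n\ll U_{6\sqrt n}$ for $1\le n\le N$. This bound gives $7n/8\le a_n(0)\le9n/8$, so $\Delta_{n+1}(0)>0$ and $u_{n+1}$ is defined. Assume the bound for $k<n$, and put $y_n=6\sqrt n$. For $k\le n-1$ we have $n-k\le2\int_k^{k+1}(n-t)dt$. So the sum in (\ref{toda}) is majorized by
\[
4\int_0^n\Big(1-\frac tn\Big)U''_{6\sqrt t}\,dt
=\frac29\int_0^{y_n}\Big(1-\frac{y^2}{y_n^2}\Big)y\,U''_y\,dy
\ll\frac49\int_0^{y_n}(y_n-y)U''_y\,dy\ll\frac49U_{y_n}.
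\]
The last step is Taylor's formula. As $\frac12+\frac49<1$, the induction is complete.

Thus the linear functional $x^k\mapsto M^{(k)}(0)$ has positive Hankel determinants up to size $N+1$. It therefore has an $N$-point Gauss quadrature with real nodes and positive weights, exact through degree $2N-1$ (Gautschi 2004, Chapters 1--3). The nodes are the eigenvalues of the symmetric tridiagonal matrix with off-diagonal entries $\sqrt{a_n(0)}$, $1\le n<N$, and diagonal entries
\[
b_n=\Big(\ln\frac{\Delta_{n+1}}{\Delta_n}\Big)'(0)=\sum_{k=1}^n\big(\ln(1+u_k)\big)'(0),\qquad0\le n<N .
\]
Here we used $\Delta_{n+1}/\Delta_n=Ma_1\cdots a_n$ and $H'(0)=0$. By convexity, $|b_n|\le2NU'(T/2)\le4NU(T)/T\le\sqrt N/24$. Gershgorin's theorem bounds the nodes in modulus by $2\sqrt{9N/8}+\sqrt N/24<3\sqrt N$. The weights are the squared first coordinates of the unit eigenvectors. The matrix depends continuously on the moments up to order $2N-1$ and has simple eigenvalues, so nodes and weights are continuous. \qed

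\subsection*{Appendix B: Proofs of Lemmas \ref{mom} and \ref{poly}}
We use the variation diminishing property of the Gaussian kernel (Karlin 1968, Chapter 5). It states that if $u$ has at most $S$ sign changes and $\nu$ is a positive $\sigma$-finite measure, then $\int\phi_t(x-y)u(y)\nu(dy)$ has at most $S$ sign changes, provided the integral converges absolutely. It has the following consequence.

\medskip\noindent
($*$) \emph{Let $u$ be continuous, of polynomial growth, with at most $S$ sign changes. Let $g$ be a linear combination of $n$ normal densities with variances less than $v$. Then $u*\phi_v-g$ has at most $S+2n$ sign changes.}
\medskip

To see this, let $u*\phi_t$ evolve for $0\le t\le v$. For each term of $g$ with variance $v'$, subtract the corresponding point mass at time $v-v'$. This amounts to changing the function at one point and giving $\nu$ an atom there, so it adds at most two sign changes. The evolution between these times adds none. At time $v$ the result is $u*\phi_v-g$.

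\begin{proof}[Proof of Lemma \ref{mom}]
By ($*$) with $u=0$, the function $w$ changes sign in $(-1,1)$ at points $x_1,\dots,x_l$ with $l<d$. Put $P_k(x)=\prod_{j\le k}(x-x_j)$. Then $P_lw$ has constant sign on $[-1,1]$. Newton's interpolation formula gives
\[
x^d=\sum_{k<l}e_kP_k(x)+e_l(x)P_l(x).
\]
Each $e_k$ is a divided difference of order $k$ of $x^d$ at points of $[-1,1]$, so $|e_k|\le\binom dk$. The coefficients of $P_k$ have absolute sum at most $2^k$, and $\int_{-1}^1|P_lw|=|\int_{-1}^1P_lw|$. Hence $|m_d|\le\sum_{k\le l}\binom dk2^k\max_{j<d}|m_j|\le3^d\max_{j<d}|m_j|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poly}]
Put $\epsilon=\sup_{[1,2]}|\Pi-G_0|$, $\omega=\pi M$, $v=1/\omega$ and $p=\Pi'$. Let $\tilde p$ be the real polynomial of degree at most $q-1$ with $\tilde p*\phi_v=p$. Completing the square gives
\[
\big((\tilde p\,e^{\ii\omega\cdot})*\phi_v\big)(x)=e^{\ii\omega x-\omega/2}p(x+\ii).
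\]
Let $S$ be the complex polynomial of degree at most $q-1$ such that
\begin{equation}\label{ode}
S'(z)+\ii\omega S(z)=e^{-\omega/2}p(z+\ii).
\end{equation}
For $\zeta\in\{1,-\ii\}$ define $W(x)=\Pi(x)-G_0(x)+{\rm Re}(\zeta e^{\ii\omega x}S(x))$. Then $W'=u*\phi_v-G_0'$, where $u(x)=\tilde p(x)(1+{\rm Re}(\zeta e^{\ii\omega x}))$. The second factor is non-negative, so $u$ has at most $q-1$ sign changes. By ($*$) and the mean value theorem, $W$ has at most $q+2n$ sign changes.

Let $S_\zeta$ be the real polynomial equal to ${\rm Re}(\zeta S)$ on $\mathbb R$. At the points $x_j=1+j/M$, $0\le j\le M$,
\[
|W(x_j)-(-1)^{M+j}S_\zeta(x_j)|\le\epsilon .
\]
Suppose that $|S_\zeta(x_j)|\le\epsilon$ at no more than $q-1$ of these points. Among the $M$ intervals $[x_j,x_{j+1}]$, discard those with such an endpoint and those on which $S_\zeta$ changes sign. At least $M-3(q-1)>q+2n$ intervals remain, and $W$ changes sign on each. This is impossible. So $|S_\zeta|\le\epsilon$ at $q$ of the points.

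Lagrange interpolation at these $q$ points gives, for complex $z$ within distance $2$ of $[1,2]$,
\[
|S_\zeta(z)|\le\epsilon\sum_{j=0}^{q-1}\frac{(3M)^{q-1}}{j!\,(q-1-j)!}=\epsilon\,\frac{(6M)^{q-1}}{(q-1)!}\le\epsilon e^{6M}.
\]
Since $S=S_1+\ii S_{-\ii}$, we have $|S|\le2\epsilon e^{6M}$ there. By Cauchy's estimate the same bound holds for $S'(x-\ii)$ with $x\in[1,2]$. Now (\ref{ode}) at $z=x-\ii$ gives $|p(x)|\le2(1+\omega)e^{\omega/2+6M}\epsilon\le e^{11M}\epsilon$. Integrating over $[1,2]$ proves the lemma.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahmed, M., M. Ghazal, M. Mahadi, T. Y. Al-Naffouri. 2026. Quadratic forms in Gaussian random variables: Theoretical results and applications. arXiv:2605.09577.
\item Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} \textbf{23} 532--569.
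\item Gautschi, W. 2004. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press.
\item Hu, Z., W. Sun, S. Zhu. 2022. Chance constrained programs with Gaussian mixture models. \emph{IISE Transactions} \textbf{54} 1117--1130.
\item Kalai, A. T., A. Moitra, G. Valiant. 2010. Efficiently learning mixtures of two Gaussians. \emph{Proceedings of the 42nd ACM Symposium on Theory of Computing} 553--562.
\item Karlin, S. 1968. \emph{Total Positivity}, Vol. I. Stanford University Press.
\item Kosov, E. D. 2018. Fractional smoothness of images of logarithmically concave measures under polynomials. \emph{Journal of Mathematical Analysis and Applications} \textbf{462} 390--406. arXiv:1605.00162.
\item Lax, P. D. 1953. Nonlinear hyperbolic equations. \emph{Communications on Pure and Applied Mathematics} \textbf{6} 231--258.
\item Lindsay, B. G. 1989. Moment matrices: Applications in mixtures. \emph{Annals of Statistics} \textbf{17} 722--740.
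\item Lindsay, B. G., R. S. Pilla, P. Basak. 2000. Moment-based approximations of distributions using mixtures: Theory and applications. \emph{Annals of the Institute of Statistical Mathematics} \textbf{52} 215--230.
\item Ma, Y., Y. Wu, P. Yang. 2024. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item Newman, D. J. 1964. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal} \textbf{11} 11--14.
\item Nourdin, I., G. Peccati. 2009. Stein's method on Wiener chaos. \emph{Probability Theory and Related Fields} \textbf{145} 75--118.
\item Nourdin, I., G. Peccati. 2015. The optimal fourth moment theorem. \emph{Proceedings of the American Mathematical Society} \textbf{143} 3123--3133.
\item Pang, X., S. Zhu, Z. Hu. 2023. Chance constrained program with quadratic randomness: A unified approach based on Gaussian mixture distribution. arXiv:2303.00555.
\item Zhang, J.-T. 2005. Approximate and asymptotic distributions of chi-squared-type mixtures with applications. \emph{Journal of the American Statistical Association} \textbf{100} 273--285.
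\item Zhu, S., W. Zhu, X. Pei, X. Cui. 2020. Hedging crash risk in optimal portfolio selection. \emph{Journal of Banking and Finance} \textbf{119} 105905.
\end{list}

\end{document}
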